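# A Short Proof of the Regret Bound for Group-UCB

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, complete proof of the logarithmic bound on the expected regret of Group-UCB stated by Bento, Ioannidis, Muthukrishnan and Yan, with the same constants. We assume that ratings lie in $[0,1]$ and have fixed conditional means given the past, and that the nonnegative weight vectors come from a finite set. Attendance and weights may be chosen adaptively. The proof uses Hoeffding's inequality once, and the rest is deterministic counting.

### Categories and Subject Descriptors

I.2.6 [**Artificial Intelligence**]: Learning

### General Terms

Algorithms, Theory

### Keywords

Group Recommendation, Upper Confidence Bounds, Regret

## 1 Introduction

A household that watches a movie every week is rarely complete. Some members come every time, others once a year, and their opinions do not count equally. A recommender serving this household knows some of its members far better than others.

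Bento et al. [2] model this as a multi-armed bandit (MAB) problem and propose the policy *Group-UCB*. They state that its regret is logarithmic in time and linear in the size of the group, but their short paper includes no proof. The analyses of related policies [1, 4, 5, 7] do not apply as they stand. They rely on confidence intervals that widen with the global time, whereas Group-UCB widens a user's intervals only when that user attends.

This note makes two contributions. First, we prove the bound of [2] for bounded ratings with fixed conditional means and a finite set of nonnegative weight vectors. We count, for each user separately, the sessions in which that user is not "ready", and observe that a group of ready users makes no mistake. Second, we show that under the same assumptions this count also improves the dependence on the gaps from inverse square to inverse linear.

## 2 Group Multi-armed Bandit

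### 2.1 Problem Formulation

There is a group $G$ of $d$ users and a set $A$ of $K$ genres. At session $t=1,\dots,T$, a subset $S(t)\subseteq G$ attends, with a weight vector $x(t)$ from a finite set $\mathcal X\subset\mathbb R_+^d$. Absent users have weight zero, and $M_1>0$ bounds $\sum_u x_u$ on $\mathcal X$. The recommender sees $S(t)$ and $x(t)$, picks a genre $a(t)$, and receives a rating $r_u(t)\in[0,1]$ from each $u\in S(t)$.

Let $\mathcal F_t$ be the history up to and including the choice of $S(t)$, $x(t)$ and $a(t)$. We assume that there are vectors $\theta_a=[\theta_{u,a}]_{u\in G}\in[0,1]^d$ such that

$$\mathbb E[r_u(t)\mid\mathcal F_t]=\theta_{u,a(t)}\quad\text{whenever }u\in S(t).\tag{1}$$

This makes explicit the assumption on means in [2], and it includes the usual case of fresh, independent ratings in each session. Ratings within a session may be correlated, and $S(t)$ and $x(t)$ may depend on the past in any way.

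Write $\bar\theta_{u,a}(s)$ for the average of the first $s$ ratings $Y_1,\dots,Y_s$ that $u$ gives to genre $a$. If $u$ gives fewer than $j$ such ratings, set $Y_j=\theta_{u,a}$. The event that $Y_j$ is given at session $t$ belongs to $\mathcal F_t$, and on this event $Y_1,\dots,Y_{j-1}$ are already known. Summing (1) over these disjoint events gives $\mathbb E[Y_j\mid Y_1,\dots,Y_{j-1}]=\theta_{u,a}$.

Hoeffding's inequality ([6]; see [5, Lemma 1] for this form) says that if $Y_j\in[0,1]$ and $\mathbb E[Y_j\mid Y_1,\dots,Y_{j-1}]=\mu$ for all $j\le s$, then their average differs from $\mu$ by more than $\varepsilon\ge0$ with probability at most $2e^{-2s\varepsilon^2}$. Hence, for fixed integers $n,s\ge1$,

$$\Pr\Big(|\bar\theta_{u,a}(s)-\theta_{u,a}|>\sqrt{2\ln n/s}\Big)\le 2n^{-4}.\tag{2}$$

This is the only outside result we use.

### 2.2 Group-UCB

At the start of a session, let $n_u$ be the number of earlier sessions that $u$ attended, and let $n_{u,a}\le n_u$ be the number of those in which genre $a$ was shown. The policy of [2] computes

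$$p_{u,a}=\begin{cases}\infty, & n_{u,a}=0,\\[2pt] \bar\theta_{u,a}(n_{u,a})+\sqrt{2\ln n_u/n_{u,a}}, & n_{u,a}\ge1.\end{cases}$$

It then shows a genre that maximizes $p_a=\sum_u x_u(t)\,p_{u,a}$, where $0\cdot\infty=0$. Ties are broken arbitrarily.

### 2.3 An Upper Bound

Let $a^*(x)$ maximize $\langle x,\theta_a\rangle$ over $a\in A$. The *loss* of session $t$ is

$$\langle x(t),\theta_{a^*(x(t))}\rangle-\langle x(t),\theta_{a(t)}\rangle\in[0,M_1],$$

and the *regret* $R(T)$ is the sum of the $T$ losses. Since $R(T)$ is random, the bound concerns its expectation.

Let $\Delta^a_{\min}$ be the smallest positive value of $\langle x,\theta_{a^*(x)}\rangle-\langle x,\theta_a\rangle$ over $x\in\mathcal X$. If there is no such value, set $\Delta^a_{\min}=\infty$, with $1/\infty=0$. A session that shows $a$ thus has loss either zero or at least $\Delta^a_{\min}$.

**THEOREM 1** (stated in [2]). *In the model of Section 2.1, for every $T\ge1$, Group-UCB satisfies*

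$$\mathbb E\,R(T)\le\sum_{a\in A}\frac{8M_1^3d}{(\Delta^a_{\min})^2}\ln T+4KdM_1 .$$

**PROOF.** Call an integer $n\ge1$ *unlucky* for user $u$ if

$$|\bar\theta_{u,b}(s)-\theta_{u,b}|>\sqrt{2\ln n/s}\quad\text{for some }b\in A\text{ and }1\le s\le n .$$

By (2), the number $U_u$ of integers that are unlucky for $u$ satisfies

$$\mathbb E\,U_u\le\sum_{n\ge1}Kn\cdot2n^{-4}\le 3K.\tag{3}$$

The rest is deterministic. Put $\ell_a=8M_1^2\ln T/(\Delta^a_{\min})^2$. Call a user attending session $t$ *ready* if $n_u$ is not unlucky for $u$ and $n_{u,a(t)}>\ell_{a(t)}$.

*A user is seldom unready.* Each session that $u$ attends increases both $n_u$ and $n_{u,a(t)}$ by one. So $u$ attends at most $U_u+\sum_a(1+\ell_a)$ sessions without being ready.

*A ready group makes no mistake.* Write $a=a(t)$ and $x=x(t)$, and assume $x\ne0$, since otherwise there is no loss. Every ready user satisfies $p_{u,b}\ge\theta_{u,b}$ for all $b\in A$, and

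$$p_{u,a}\le\theta_{u,a}+2\sqrt{2\ln T/n_{u,a}}<\theta_{u,a}+\Delta^a_{\min}/M_1 .$$

If all attending users are ready, weighting these inequalities by $x_u$ gives

$$\langle x,\theta_{a^*(x)}\rangle\le p_{a^*(x)}\le p_a<\langle x,\theta_a\rangle+\Delta^a_{\min}.\tag{4}$$

The loss is then less than $\Delta^a_{\min}$, so it is zero.

Every session with positive loss therefore has an unready user, and it costs at most $M_1$. Hence

$$R(T)\le M_1\sum_{u\in G}\Big(U_u+K+\sum_{a\in A}\ell_a\Big).\tag{5}$$

Taking expectations and applying (3) proves the theorem. ∎

Inequality (5) holds for every realization of the ratings, attendance and weights. Assumption (1) enters only through (3).

### 2.4 A Sharper Bound

The proof above charges $M_1$ for every mistake. Integrating over the size of the mistake, as in [4, Theorem 1], gives more. This step is not needed for Theorem 1.

**THEOREM 2.** *In the model of Section 2.1, for every $T\ge1$, Group-UCB satisfies*

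$$\mathbb E\,R(T)\le\sum_{a:\,\Delta^a_{\min}<\infty}8M_1^2d\left(\frac{2}{\Delta^a_{\min}}-\frac1{M_1}\right)\ln T+4KdM_1 .$$

**PROOF.** Fix $y\in(0,M_1]$, and replace $\Delta^a_{\min}$ by $\max(\Delta^a_{\min},y)$ in the definition of $\ell_a$. As in (4), a session whose users are all ready has loss less than $\max(\Delta^{a(t)}_{\min},y)$, and hence less than $y$. The number of sessions with loss at least $y$ is therefore at most

$$\sum_{u\in G}U_u+Kd+\sum_{a\in A}\frac{8M_1^2d\ln T}{\max(\Delta^a_{\min},y)^2}.$$

The integral of that number over $y\in(0,M_1]$ is $R(T)$. A finite gap $\Delta$ satisfies $\Delta\le M_1$, so $\int_0^{M_1}\max(\Delta,y)^{-2}\,dy=2/\Delta-1/M_1$. Now apply (3). ∎

Since $(M_1-\Delta)^2\ge0$, we have $2/\Delta-1/M_1\le M_1/\Delta^2$. The bound of Theorem 2 thus never exceeds that of Theorem 1.

## 3 Comparison with Earlier Proofs

We know of no published proof of Theorem 1, so we compare with the closest published arguments. A Rutgers dissertation [9] treats the same problem. We have seen only its abstract and cannot compare with any proof it may contain.

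**What is borrowed.** The tools are standard. The chain (4) and the threshold $\ell_a$ follow the analysis of UCB1 by Auer et al. [1]. Counting mistakes by undersampled coordinates is the approach of Gai et al. [5], who also note that conditional means suffice. Coordinatewise confidence events appear in Chen et al. [4] and Kveton et al. [7], and [4] already dispenses with an initialization phase. Indexing ratings by sample number is a textbook device [8, Section 4.6]. Cao et al. [3, Proposition 8] treat arbitrary time-varying weights when every coordinate of the chosen arm is observed.

**What is removed.** The proof of Theorem 1 avoids three parts of these arguments.

- *Auxiliary counters.* The proofs in [4, 5] assign each mistake to one selected coordinate and maintain extra counters for these assignments. We select no user and use only the policy's own counters.
- *Joint sums over sample sizes.* The proof in [1] sums over the sample sizes of two arms jointly, and [5] does so for all coordinates of two arms. Each deviation in (3) involves one user, one genre and one sample size.
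- *A probability estimate for each session.* The proofs in [1, 4, 5, 7] bound the probability of a confidence failure at time $t$ and sum over $t$. For Group-UCB that probability need not decay with $t$: a user on a second visit has an interval of width zero, however late the visit occurs. We instead count unlucky values of $n_u$, each of which the user meets at most once. Attendance and weights then play no part in the estimate (3).

The closest arguments are those of [4] and of [7, Lemma 1] followed by a count of undersampled coordinates. Our gain over them is in bookkeeping, and we use no new inequality. The further machinery in [7] gives a sharper dependence on the number of coordinates in its own setting, which Theorem 1 does not require.

## 4 Conclusion

The regret bound for Group-UCB follows from one estimate and one count for each user. The only step that involves the users jointly is the weighted sum (4), so the proof for $d$ users is essentially as short as the proof for one. It does rely on individual ratings, and it does not address the question raised in [2] of learning from a single group rating per session.
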